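# What does rounding cost? A short proof of consistency for two-stage classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction system can often choose between answering from cheap features $x$ and paying a cost $c$ to consult a second classifier that also sees features $z$. Regol et al. [2025] introduced a hinge-based loss for training both classifiers together with the deferral rule. Their main theorem states that this loss is consistent for the cost-aware zero-one loss $\ell_{01c}$. We give a short proof that uses two algebraic identities and linearity of expectation. Rounding the deferral rule multiplies the excess surrogate risk by at most $2$, rounding the scores for $K$ classes multiplies it by at most $K$, and on rounded predictors the two losses agree up to scale. The proof needs no posterior probabilities, no formula for an optimal classifier and no case analysis. It gives the optimal linear bound, with constant $2(K-1)$. It also extends to cascades, where it removes a conditional independence assumption from a theorem of Liu et al. [2026].

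## 1 Introduction

When models of very different sizes are available for one task, it is attractive to reserve the expensive one for the inputs that benefit from it. The system then has three parts to learn: a cheap classifier, a better-informed classifier, and a rule that chooses between them. The natural objective is discrete, so training relies on a surrogate loss. We need to know that minimizing the surrogate also solves the original problem.

Regol et al. [2025, Theorem 4.1] give such a guarantee for a weighted sum of two multiclass hinge losses. Their argument (Appendices A.4 and A.5, Eqns. 51–235) derives the Bayes classifier, derives the surrogate minimizer, and compares the two excess risks in four cases, according to the learned and the optimal routing decisions.

In this work, we show that neither optimum has to be found. A soft predictor is a convex combination of its own rounded version and a remainder that is again a valid soft predictor. The loss splits in the same proportions. The remainder cannot have less than the optimal risk, and this is the only fact about the optimum that we use.

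The paper makes three contributions:

1. We give a short, self-contained proof of the consistency theorem for every distribution, every number of classes and every nonnegative cost, including instance-dependent costs.
2. We check that the constant $2(K-1)$ produced by the proof is optimal. The same example shows that the smaller constant $2(K-1)/K$, stated after the theorem in Eqn. 18 of Regol et al. [2025], is incorrect.
3. We apply the same argument to any number of classifiers. This recovers the two calibration theorems of Liu et al. [2026], without the distributional assumption made in one of them.

## 2 Related Work

The classical approach to consistency conditions on the input and compares the two losses at each posterior distribution [Bartlett et al., 2006, Steinwart, 2007, Tewari and Bartlett, 2007]. It has been carried over to learning to defer, where the experts are fixed [Mozannar and Sontag, 2020, Mao et al., 2023]. The zero-sum multiclass hinge loss is due to Lee et al. [2004], and linear excess risk bounds are known for a single classifier trained with it [Tarigan and van de Geer, 2008, Awasthi et al., 2022].

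The closest work is that of Liu et al. [2026], who extend the loss of Regol et al. [2025] to $T$ jointly trained classifiers. They obtain the constant $T(K-1)$ for a router that selects a classifier in one step. For a cascade, they obtain $2^{T-1}(K-1)$ under a conditional independence assumption and show that this constant is tight. The value $2(K-1)$ is therefore already known as their case $T=2$, and our contribution is the proof. They characterize the Bayes-optimal systems, and they treat cascades by backward induction with a decomposition into deferral and classification errors. (We rely on the account in their main text and have not examined their appendix.)

For two classifiers, the shortest conventional argument we know has four steps. It conditions on the inputs, computes the pointwise optimum of each loss, proves or quotes the single-classifier hinge bound, and separates routing errors from classification errors. Our proof needs none of these steps.

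Several of its ingredients have precedents. Identifying discrete predictions with surrogate predictions of equal loss is the embedding idea of Finocchiaro et al. [2024], and Frongillo and Waggoner [2021] prove linear bounds for consistent polyhedral surrogates in general. Foster and Krishnamurthy [2018] read hinge values as weights on actions. Cao et al. [2025] bound a conditional surrogate regret from below by a mixture of $N$ target regrets, then use the fact that the largest weight is at least $1/N$. We use the same largest-weight observation. We apply it to an exact decomposition of the whole predictor, which makes conditioning unnecessary.

## 3 The two-stage classification problem

We adopt the setting of Regol et al. [2025]. Let $(X,Z,Y)$ have any distribution on $\mathcal X\times\mathcal Z\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$ and $K\ge2$. The cost $c\ge0$ is a constant or a function of $x$. All functions are taken to be measurable.

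A two-stage classifier is a triple $f=(f_1,f_2,r)$. It consists of classifiers $f_1:\mathcal X\to\mathcal Y$ and $f_2:\mathcal X\times\mathcal Z\to\mathcal Y$, and a decision function $r:\mathcal X\to\{0,1\}$. We write $\mathcal H$ for the set of all such triples. The target loss is

$$
\ell_{01c}=(1-r(x))\,\mathbb 1[f_1(x)\ne y]+r(x)\big(\mathbb 1[f_2(x,z)\ne y]+c\big). \tag{1}
$$

Its expectation is the risk $R_{01c}(f)$, and $R^*_{01c}=\inf_{f\in\mathcal H}R_{01c}(f)$. Taking $r=0$ shows that $R^*_{01c}\le1$.

## 4 The hinge-based surrogate loss

A soft predictor is a triple $(\mathbf t,\mathbf v,\tilde r)$. The score vectors $\mathbf t(x),\mathbf v(x,z)\in\mathbb R^K$ each have entries summing to zero, and $\tilde r(x)\in[0,1]$. With $[a]_+=\max(a,0)$, and with the inputs suppressed, the surrogate loss is

$$
\ell^c_{hinge}=(1-\tilde r)\sum_{k\ne y}\Big[\mathbf t_k+\frac1{K-1}\Big]_+
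+\tilde r\Bigg(\sum_{k\ne y}\Big[\mathbf v_k+\frac1{K-1}\Big]_++\frac{Kc}{K-1}\Bigg). \tag{2}
$$

Its expectation is $R_{hinge}(\mathbf t,\mathbf v,\tilde r)\in[0,\infty]$, and $R^*_{hinge}$ is the infimum over all soft predictors. The link function rounds each component:

$$
\varphi(\mathbf t,\mathbf v,\tilde r)=\Big(\arg\max_k\mathbf t_k,\ \arg\max_k\mathbf v_k,\ \mathbb 1[\tilde r\ge\tfrac12]\Big)\in\mathcal H. \tag{3}
$$

Ties between labels are broken by any fixed rule. The following statement is the main theorem of Regol et al. [2025], together with a linear bound.

**Theorem 4.1.** *For every distribution of $(X,Z,Y)$ and every soft predictor,*

$$
R_{01c}(\varphi(\mathbf t,\mathbf v,\tilde r))-R^*_{01c}\le 2(K-1)\big(R_{hinge}(\mathbf t,\mathbf v,\tilde r)-R^*_{hinge}\big). \tag{4}
$$

*In particular, along any sequence of soft predictors,*

$$
R_{hinge}(\mathbf t,\mathbf v,\tilde r)\to R^*_{hinge}\implies R_{01c}(\varphi(\mathbf t,\mathbf v,\tilde r))\to R^*_{01c}. \tag{5}
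$$

Appendix A.1 contains the complete proof. It shows that 1) rounding $\tilde r$ at most doubles the excess surrogate risk; and 2) rounding $\mathbf t$ and $\mathbf v$ together multiplies it by at most $K$. On rounded predictors, the target loss is $\frac{K-1}K$ times the surrogate loss. The constant in (4) is the product of these three factors.

It follows from (4) that $\varphi$ sends every surrogate minimizer to a Bayes-optimal two-stage classifier. In the original argument, agreement of the minimizers is a separate lemma that has to be proved first.

### 4.1 Optimality of the constant

One might expect such a short argument to lose something in the constant. The next lemma shows that no smaller function of $K$ can replace $2(K-1)$.

**Lemma 4.2.** *For every $K\ge2$, there are a distribution and a constant cost $c>0$ such that, for every $\varepsilon\in(0,1)$, some soft predictor satisfies*

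$$
\frac{R_{01c}(\varphi(\mathbf t,\mathbf v,\tilde r))-R^*_{01c}}{R_{hinge}(\mathbf t,\mathbf v,\tilde r)-R^*_{hinge}}=\frac{2(K-1)}{1+\varepsilon(K-1)}. \tag{6}
$$

The example is given in Appendix A.2.

The ratio in (6) exceeds $2(K-1)/K$, so Eqn. 18 of Regol et al. [2025] does not hold as printed. Their Eqn. 213 bounds the conditional hinge risk from below by $\frac K{K-1}$ times the error probability of the predicted label. This fails for scores near zero, where the hinge loss is near $1$ even if the predicted label is always wrong. Their consistency theorem is unaffected, as (5) shows.

### 4.2 Multi-classifier version

We now take $T\ge2$ classifiers, in the setting of Liu et al. [2026]. Classifier $i$ sees $(x,z_i)$, and selecting it incurs the target loss $\mathbb 1[f_i(x,z_i)\ne y]+c_i$, where $c_i\ge0$. Given zero-sum scores $\mathbf t^{(i)}(x,z_i)$, the surrogate loss is

$$
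\sum_{i=1}^T\tilde r_i\Bigg(\sum_{k\ne y}\Big[\mathbf t^{(i)}_k+\frac1{K-1}\Big]_++\frac{Kc_i}{K-1}\Bigg). \tag{7}
$$

The link sets $f_i=\arg\max_k\mathbf t^{(i)}_k$. The weights $\tilde r_i$ come from one of two routers.

- **Flat router.** The weights form a probability vector $\tilde r(x)$, and the link selects an index of largest weight.
- **Cascade.** There are soft decisions $\tilde d_i(x,z_1,\dots,z_i)\in[0,1]$ for $i<T$, and $\tilde d_T=0$. The weights are $\tilde r_i=(1-\tilde d_i)\prod_{m<i}\tilde d_m$, and the link selects the first $i$ with $\tilde d_i<\frac12$.

In each case, the optimal target and surrogate risks are the infima over all hard and all soft systems, respectively, whose components have the stated inputs.

**Theorem 4.3.** *For every distribution of $(X,Z_1,\dots,Z_T,Y)$ and every soft system, the excess target risk after applying the link is at most $C(K-1)$ times the excess surrogate risk. Here $C=T$ for a flat router and $C=2^{T-1}$ for a cascade.*

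We prove this in Appendix A.3. The constants are those of Liu et al. [2026]. Their cascade theorem assumes that $Y$ is independent of $(Z_1,\dots,Z_{i-1})$ given $(X,Z_i)$. Theorem 4.3 also covers cascades in which the router holds information about the label that the selected classifier lacks.

## 5 Conclusion and Limitations

The two-stage hinge loss is consistent because rounding increases its excess risk by a bounded factor. Proving this directly gives the optimal constant. The proof is also indifferent to which features each component sees, which is why it extends to cascades.

**Limitations.** The argument requires the rounded predictor and the remainders to belong to the class over which the optimal risk is defined. This holds for the class of all measurable predictors, which is the setting of the original theorem. It need not hold for linear models or for a fixed network architecture. We do not address optimization or finite-sample error.

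## A Appendix

### A.1 Proof of consistency (Theorem 4.1)

*Proof.* Change coordinates by setting $\mathbf p_k=\frac{(K-1)\mathbf t_k+1}K$ and $\mathbf q_k=\frac{(K-1)\mathbf v_k+1}K$. This preserves the order of the entries. It maps the vectors with sum zero bijectively onto the vectors with sum one, whose entries may be negative. By (2), $\frac{K-1}KR_{hinge}(\mathbf t,\mathbf v,\tilde r)$ equals

$$
J(\mathbf p,\mathbf q,\tilde r)=\mathbb E\Bigg[(1-\tilde r)\sum_{k\ne Y}[\mathbf p_k]_++\tilde r\Big(\sum_{k\ne Y}[\mathbf q_k]_++c\Big)\Bigg]. \tag{8}
$$

Let $J^*=\frac{K-1}KR^*_{hinge}$ be the infimum of $J$, and let $\mathbf e_j$ be the $j$-th standard basis vector. Comparing (8) with (1) shows that $J(\mathbf e_{f_1},\mathbf e_{f_2},r)=R_{01c}(f)$ for every $f\in\mathcal H$. Hence $0\le J^*\le R^*_{01c}\le1$.

Now fix a soft predictor and let $f=(f_1,f_2,r)=\varphi(\mathbf t,\mathbf v,\tilde r)$.

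**Rounding the decision.** Since $r=\mathbb 1[\tilde r\ge\frac12]$, the function $r'=2\tilde r-r$ maps $\mathcal X$ into $[0,1]$. The integrand in (8) is affine in $\tilde r=\frac12r+\frac12r'$, so

$$
J(\mathbf p,\mathbf q,\tilde r)=\tfrac12J(\mathbf p,\mathbf q,r)+\tfrac12J(\mathbf p,\mathbf q,r')\ \ge\ \tfrac12J(\mathbf p,\mathbf q,r)+\tfrac12J^*. \tag{9}
$$

**Rounding the scores.** Define $\mathbf p'(x)$ by $\mathbf p=\frac1K\mathbf e_{f_1}+\frac{K-1}K\mathbf p'$. Its entries sum to one. The largest entry $\mathbf p_{f_1}$ of $\mathbf p$ is at least $\frac1K$, so subtracting $\frac1K\mathbf e_{f_1}$ leaves that entry nonnegative and the others unchanged. Therefore, entrywise,

$$
[\mathbf p]_+=\tfrac1K\mathbf e_{f_1}+\tfrac{K-1}K[\mathbf p']_+. \tag{10}
$$

Define $\mathbf q'(x,z)$ from $\mathbf q$ and $f_2$ in the same way. Substituting both identities into (8), and writing $c=\frac1Kc+\frac{K-1}Kc$, gives

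$$
J(\mathbf p,\mathbf q,r)=\tfrac1KR_{01c}(f)+\tfrac{K-1}KJ(\mathbf p',\mathbf q',r)\ \ge\ \tfrac1KR_{01c}(f)+\tfrac{K-1}KJ^*. \tag{11}
$$

Using $J^*\le R^*_{01c}$, then (11), then (9), we obtain

$$
R_{01c}(f)-R^*_{01c}\le R_{01c}(f)-J^*\le K\big(J(\mathbf p,\mathbf q,r)-J^*\big)\le2K\big(J(\mathbf p,\mathbf q,\tilde r)-J^*\big). \tag{12}
$$

The last expression is the right-hand side of (4), and (5) follows. All integrands are nonnegative and $J^*$ is finite, so every step remains valid when a risk is infinite. $\square$

### A.2 Proof of the optimality of the constant (Lemma 4.2)

*Proof.* By (12), every soft predictor satisfies $0\le R^*_{01c}-J^*\le2K(J(\mathbf p,\mathbf q,\tilde r)-J^*)$. Taking the infimum gives $J^*=R^*_{01c}$, that is,

$$
R^*_{hinge}=\tfrac K{K-1}R^*_{01c}. \tag{13}
$$

Let $X$ be constant, and let $(Z,Y)$ be uniform on the ordered pairs of distinct labels. Thus $Z$ rules out one wrong answer. Set $c=\frac1{K(K-1)}$.

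Since $X$ is constant, a two-stage classifier either never defers or always defers. If it never defers, its risk is $1-\frac1K$. If it always defers, its risk is at least $1-\frac1{K-1}+c=1-\frac1K$, because each label has probability at most $\frac1{K-1}$ given $Z$. Hence $R^*_{01c}=1-\frac1K$, and $R^*_{hinge}=1$ by (13).

Take $\mathbf t=0$ and $\tilde r=\frac12$. Let $\mathbf v_k(x,z)=\varepsilon$ for $k=z$, and $\mathbf v_k(x,z)=-\frac\varepsilon{K-1}$ otherwise. The link defers and predicts $Z$, which is always wrong. Thus

$$
R_{01c}(\varphi(\mathbf t,\mathbf v,\tilde r))-R^*_{01c}=1+c-\Big(1-\frac1K\Big)=\frac1{K-1}. \tag{14}
$$

All the hinge arguments in (2) are nonnegative, so the two hinge sums equal $1-\mathbf t_Y=1$ and $1-\mathbf v_Y=1+\frac\varepsilon{K-1}$. Therefore

$$
R_{hinge}(\mathbf t,\mathbf v,\tilde r)-R^*_{hinge}=\frac12\Big(\frac\varepsilon{K-1}+\frac1{(K-1)^2}\Big). \tag{15}
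$$

Dividing (14) by (15) gives (6). $\square$

### A.3 Proof of the multi-classifier version (Theorem 4.3)

*Proof.* Change coordinates as in Appendix A.1, and write $\mathbf P=(\mathbf p^{(1)},\dots,\mathbf p^{(T)})$. The surrogate risk, multiplied by $\frac{K-1}K$, becomes

$$
J(\mathbf P,\tilde r)=\mathbb E\sum_{i=1}^T\tilde r_i\Big(\sum_{k\ne Y}[\mathbf p^{(i)}_k]_++c_i\Big).
$$

On hard systems, encoded by basis vectors, $J$ equals the target risk $R_{01c}$. Its infimum therefore satisfies $0\le J^*\le R^*_{01c}<\infty$.

Let $f$ be the hard system given by the link, and let $r$ be the index it selects. We first show that

$$
J(\mathbf P,\mathbf e_r)-J^*\le C\big(J(\mathbf P,\tilde r)-J^*\big). \tag{16}
$$

For a flat router, the largest weight is at least $\frac1T$. We can therefore write $\tilde r=\frac1T\mathbf e_r+\frac{T-1}Tr'$, where $r'(x)$ is a probability vector. Linearity gives $J(\mathbf P,\tilde r)\ge\frac1TJ(\mathbf P,\mathbf e_r)+\frac{T-1}TJ^*$, which is (16).

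For a cascade, the integrand is affine in each $\tilde d_i$ when the other decisions are fixed. Put $d_i=\mathbb 1[\tilde d_i\ge\frac12]$. The remainder $2\tilde d_i-d_i$ lies in $[0,1]$ and has the same inputs as $\tilde d_i$. As in (9), replacing $\tilde d_i$ by $d_i$ at most doubles $J-J^*$. Doing this for $i=1,\dots,T-1$ turns the weights into $\mathbf e_r$ and proves (16).

Finally, apply (10) to all $T$ score vectors at once. Each remainder has sum one and has the same inputs as its score vector. As in (11), we get $J(\mathbf P,\mathbf e_r)\ge\frac1KR_{01c}(f)+\frac{K-1}KJ^*$. Together with (16), this gives

$$
R_{01c}(f)-R^*_{01c}\le K\big(J(\mathbf P,\mathbf e_r)-J^*\big)\le CK\big(J(\mathbf P,\tilde r)-J^*\big).
$$

The last expression is $C(K-1)$ times the excess surrogate risk. $\square$
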